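\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs,cite}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{myexample}{Example}[section]
\newenvironment{example}{\begin{myexample}\rm}{\hfill$\square$\end{myexample}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\re}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\FF}{\mathbb F}
\newcommand{\KX}{K\langle\langle X\rangle\rangle}
\newcommand{\g}{\mathfrak g}
\newcommand{\eps}{\varepsilon}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\bD}{\mathbf D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
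\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sR}{\mathsf R}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sT}{\mathsf T}

\begin{document}

\title[Realization of Parameter Dependent Chen--Fliess Series]
{Realization of Parameter Dependent Chen--Fliess Series by Evolution Equations in One Space Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A necessary and sufficient condition is given for a Chen--Fliess series depending on one parameter to be the formal input-output map of a finite system of nonlinear control-affine evolution PDEs. The series must be local, meaning that each of its residuals responds instantaneously to only finitely many derivatives of the input, and it must have finite Lie rank over a ring of differential operators. This extends Fliess's realization theorem to distributed systems. The realization is given by power series centered at the initial state, with coefficients meromorphic in the parameter. Under a growth condition on the series, it is analytic away from a discrete set of parameter values. In contrast to the classical case, the rank can be smaller than the least number of states. It is also shown that every local single-parameter series satisfying a polynomial input-output PDE has a realization. For several parameters, the local series of finite rank are identified as the formal limits of realizable series.
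\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A central result on Chen--Fliess series \cite{Fliess_81} is Fliess's realization theorem: a series is the input-output map of a control-affine system of ODEs if and only if its Lie rank is finite \cite{Fliess_83}. The rank equals the least number of states, and the system is analytic when the coefficients obey a factorial growth bound. Other proofs and extensions appear in \cite{Jakubczyk_86,Reutenauer_86,Grossman-Larson_92}, and the convergence theory was recently recast for general Lie algebras in \cite{Beauchard-etal_26}. Wang and Sontag used the theorem to show that a polynomial input-output equation implies local realizability \cite{Wang-Sontag_92}. All of these results concern finitely many scalar states. Linear systems also have a realization theory on Hilbert spaces \cite{Jacob-Zwart_17}, but it produces an abstract semigroup, whose generator need not be a differential operator.

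Gray and Pham introduced Chen--Fliess series whose coefficients are differential operators in a parameter $\theta$ \cite{Gray-Pham_24}; see also \cite{Pham_22}. They computed such series for linear PDEs, studied their nonrecursive interconnections, and suggested them as a representation for formal solutions of nonlinear PDEs. This raises the realization problem for their class. Which series are the input-output maps of systems
\begin{equation} \label{eq:system}
\frac{\partial z}{\partial t}=g_0+\sum_{i=1}^m g_iu_i,\quad z(\theta,0)=0,\quad y=h,
\end{equation}
where $z$ has finitely many components, and $g_i$ and $h$ depend on $\theta$, $z$, and finitely many $\theta$-derivatives of $z$? No answer for nonlinear systems appears to be known.

This problem is solved here for a single parameter. Theorem~\ref{th:main} states that a series has a formal realization \eqref{eq:system}, with coefficients meromorphic in $\theta$, exactly when it is \emph{local} and has finite \emph{differential Lie rank}. The order is not restricted, so parabolic and dispersive equations are included. No constant rank or genericity assumption is placed on the initial state. Under a Fliess-type growth bound, the $g_i$ and $h$ are analytic away from a discrete set of values of $\theta$. Throughout, a realization is a system having the given generating series. Boundary conditions and well-posedness of the state equation in a function space are not addressed.

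The classical proofs choose minimal coordinates by the inverse function theorem. That route is closed here, since Example~\ref{ex:Hilbert} shows that such coordinates need not exist. Finite rank provides only a system subject to differential constraints, with denominators that may vanish identically on the initial state. The main work is to remove both defects. The state is replaced by an arc of states that leaves the singular set. The dynamics are then extended off the constraints in such a way that the arc can be truncated without changing the output. The finitely many coefficients that remain form the new state.

Several ingredients have precedents. Noetherian arguments for finite generation are familiar from linear systems over rings \cite{Rouchaleau-etal_72}, and the link between controllability and free modules is taken from \cite{Fliess_90}. Differential right inverses of linearized constraints are used as in \cite[Section~2.3]{Gromov_86}. The truncation by Weierstrass division is modeled on Drinfeld's proof \cite{Drinfeld_02} of the Grinberg--Kazhdan theorem \cite{Grinberg-Kazhdan_00} for arcs in an algebraic variety.

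Section~\ref{sec:statement} contains the definitions, the main theorem, and some examples. The realization is constructed in Section~\ref{sec:construction}. Section~\ref{sec:applications} treats interconnections, input-output equations, and a weaker result for several parameters. Conclusions follow in the last section.

\section{Parameter Dependent Series and Their Realizations}
\label{sec:statement}

The class of series is described first, and then the class of state space models.

\subsection{Series over a Jet Alphabet}

Let $\Theta\subseteq\re$ be an open interval, and let $K$ be the fraction field of the real analytic functions on $\Theta$, with derivation $\partial a=a'=da/d\theta$. For a commutative differential ring $S$, let $S[\partial]$ be the ring of differential operators over $S$, with coefficients written on the left. Two standard facts will be used \cite{McConnell-Robson_01}. If $S$ is Noetherian, then so is $S[\partial]$. If $S$ is a field, then $S[\partial]$ is a left and right principal ideal domain. In that case it has a skew field of fractions, and submodules of $S[\partial]^n$ are finitely generated and free. Modules are left modules, and their rank is the largest number of independent elements. A vector is said to belong to a set when its components do.

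Consider the alphabet
\[
X=\{x_0\}\cup\{x_{i,k}:1\leq i\leq m,\ k\geq0\}.
\]
Given an input $u(\theta,t)$, put $u_{x_0}=1$ and $u_{x_{i,k}}=\partial^ku_i/\partial\theta^k$. A series $c\in\KX$ defines the formal operator
\[
F_c[u]=\sum_{\eta\in X^\ast}(c,\eta)E_\eta[u],\quad
E_\emptyset=1,\quad E_{x\eta}[u]=\int_0^tu_xE_\eta[u]\,d\tau.
\]
By Leibniz's rule, every single-parameter series of \cite{Gray-Pham_24} with analytic coefficients has this form.

Words are written by concatenation, but the product of two series will always mean their shuffle product. This makes $\KX$ a commutative domain. Write $\eps c=(c,\emptyset)$. The \emph{residuals} of $c$ are given by $(\eta^{-1}c,\eta')=(c,\eta\eta')$, and each shift $x^{-1}$, $x\in X$, is a $K$-linear derivation. Another derivation $D$ is defined by letting $D(a\eta)$ be $a'\eta$ plus $a$ times the sum of the words obtained by changing one letter $x_{i,k}$ of $\eta$ to $x_{i,k+1}$. Then
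\begin{equation} \label{eq:calculus}
F_cF_e=F_{ce},\quad \frac{\partial F_c}{\partial\theta}=F_{Dc},\quad
\frac{\partial F_c}{\partial t}=\sum_{x\in X}u_xF_{x^{-1}c}.
\end{equation}
In addition, $\eps D=\partial\eps$, and
\begin{equation} \label{eq:commutation}
[x_0^{-1},D]=[x_{i,0}^{-1},D]=0,\quad [x_{i,k+1}^{-1},D]=x_{i,k}^{-1}.
\end{equation}

A \emph{test input} is an element $\beta=(\beta_0,\ldots,\beta_m)$ of $\re\times\re[\theta]^m$. Put $\beta_{x_0}=\beta_0$, $\beta_{x_{i,k}}=\beta_i^{(k)}$, and
\[
L_\beta=\sum_{x\in X}\beta_x\,x^{-1}.
\]
By \eqref{eq:commutation}, $L_\beta$ commutes with $D$. Let $\g$ be the real Lie algebra generated by all $L_\beta$.

The following observation will be called \emph{extraction}. If $\sum_k\gamma^{(k)}a_k$ lies in a given $K$-vector space for every $\gamma\in\re[\theta]$, then so does each $a_k$. To see this, take $\gamma=1,\theta,\theta^2,\ldots$ in turn. In particular, each shift is a $K$-linear combination of the $L_\beta$, and the values $\eps(L_{\beta_1}\cdots L_{\beta_k}c)$ determine $c$.

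For a series $e$, define $\delta e:\g\to K$ by $V\mapsto\eps(Ve)$. The maps from $\g$ to $K$ form a $K[\partial]$-module, with $\partial$ acting on their values, and $\delta De=\partial\,\delta e$.

\begin{definition}
Let $c=(c_1,\ldots,c_\ell)\in\KX^\ell$.
\begin{enumerate}
\item $c$ is \textbf{local} if each residual $\eta^{-1}c_j$ is annihilated by all but finitely many shifts.
\item The \textbf{differential Lie rank} $\rho(c)$ is the rank of the $K[\partial]$-module generated by all $\delta(\eta^{-1}c_j)$.
\item $c$ is \textbf{convergent} if for each $\theta_0\in\Theta$ and each finite set of test inputs there are a complex disc about $\theta_0$ and a constant $M$ with the following property. Every function $\eps(L_{\beta_1}\cdots L_{\beta_k}c_j)$, $k\geq0$, formed from this set is holomorphic on the disc and bounded there by $M^{k+1}k!$.
\end{enumerate}
\end{definition}

The second item is Fliess's Lie rank with $K[\partial]$ in place of $\re$. The third is his growth condition, imposed on each finite family of input profiles. A local series has finitely many words of each length in its support, so it defines a map $F_c:K[[t]]^m\to K[[t]]^\ell$.

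\subsection{Evolution Systems}

For $z=(z_1,\ldots,z_N)$, let
\[
\cP=\bigcup_{r\geq0}K[[z,z^{(1)},\ldots,z^{(r)}]],
\]
with total derivative $D=\partial+\sum_kz^{(k+1)}\cdot\partial/\partial z^{(k)}$. An \emph{evolution system} is a system \eqref{eq:system} with $g_i\in\cP^N$ and $h\in\cP^\ell$. A nonzero initial profile can be absorbed by translating $z$. The system is \emph{analytic at $\theta_0$} if the $g_i$ and $h$ are holomorphic near $(\theta_0,0)$.

It is convenient to allow finite sums $\sum_xg_xu_x$ on the right side of the state equation. This adds no generality. Indeed, write $\sum_kg_{x_{i,k}}u_i^{(k)}=\sum_kD^k(\tilde g_{i,k}u_i)$ and substitute $z=\sum_k\zeta_k^{(k)}$, where the new states satisfy $\partial\zeta_k/\partial t=\sum_i\tilde g_{i,k}u_i$, with $g_{x_0}$ added when $k=0$. The result has the form \eqref{eq:system} and the same output, and analyticity is preserved.

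The derivations
\[
\hat L_\beta=\sum_kD^k\Big(\sum_x\beta_xg_x\Big)\cdot\frac{\partial}{\partial z^{(k)}}
\]
of $\cP$ commute with $D$. They can be expanded as $\sum_x\beta_x\hat L_x$, where each $f\in\cP$ is annihilated by all but finitely many $\hat L_x$. Hence there is a unique series $\cG f$, necessarily local, such that
\begin{equation} \label{eq:generating}
\eps(L_{\beta_1}\cdots L_{\beta_k}\cG f)=(\hat L_{\beta_1}\cdots\hat L_{\beta_k}f)(0)
\end{equation}
for all test inputs. By uniqueness and Leibniz's rule, $\cG$ is a homomorphism of differential algebras, and $L_\beta\cG=\cG\hat L_\beta$. It then follows from \eqref{eq:calculus} that $F_{\cG z}[u]$ is the unique solution of the state equation in $K[[t]]^N$, with output $F_{\cG h}[u]$. The system is a \emph{realization} of $c$ if $c=\cG h$.

\begin{theorem} \label{th:main}
A series $c\in\KX^\ell$ has a realization by an evolution system if and only if $c$ is local and $\rho(c)<\infty$. If such a series is also convergent, then it has a realization that is analytic at every point of $\Theta$ outside a discrete set.
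\end{theorem}

Necessity is immediate. Locality was noted above, and the chain rule gives
\begin{equation} \label{eq:necessity}
\delta\cG f=\sum_{j,k}\frac{\partial f}{\partial z_j^{(k)}}(0)\,\partial^k\delta\cG z_j,
\end{equation}
so that $\rho(c)\leq N$. Sufficiency is proved in Section~\ref{sec:construction}. The first example shows that neither condition implies the other.

\begin{example}
Let $c=\sum_k\alpha_kx_0^kx_{1,k}$ with $\alpha_k\in\re$, so that $F_c=\sum_k\alpha_k(\partial/\partial\theta)^kE_{x_0^kx_1}$ in the notation of \cite{Gray-Pham_24}. This series is local, and its nonconstant residuals are among the $e_i=(x_0^i)^{-1}c$. On the $j$-fold bracket $[\cdots[L_{(0,\gamma)},x_0^{-1}],\ldots,x_0^{-1}]$, the map $\delta e_i$ takes the value $\alpha_{i+j}\gamma^{(i+j)}$. It vanishes on $x_0^{-1}$ and on brackets with two or more entries $L_{(0,\gamma)}$. Thus $\rho(c)$ is the rank of the Hankel matrix $(\alpha_{i+j})$. By Kronecker's theorem, $c$ is realizable exactly when $\sum_k\alpha_ks^k$ is rational. The choice $\alpha_k=(-V)^k$ gives the transport equation, while $\alpha_k=1/k!$ gives a series that no evolution system generates, linear or not.

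On the other hand, $\sum_kx_{1,k}x_0^k$ represents $y=\int_0^tu(\theta+\tau,\tau)\,d\tau$. Its other nonzero residuals are the words $x_0^k$, so its rank is at most one. It is not local.
\end{example}

The next example marks the main departure from the classical theory. Its last step is a simple case of an argument of Hilbert \cite{Hilbert_12}.

\begin{example} \label{ex:Hilbert}
Let $c=(c_1,c_2)$ be generated by
\[
\frac{\partial y_1}{\partial t}=\frac{u'}{y_1''},\quad
\frac{\partial y_2}{\partial t}=\frac{2y_1'u'}{y_1''}-2u,\quad
y(\theta,0)=\Big(\frac{\theta^2}{2},\frac{\theta^3}{3}\Big).
\]
The quantity $y_2'-(y_1')^2$ is conserved and initially zero, so $Dc_2=(Dc_1)^2$. Hence $\partial\delta c_2=2\theta\,\partial\delta c_1$. Since $\delta c_1(L_{(0,\gamma)})=\gamma'$, it follows from \eqref{eq:necessity} that $\rho(c)=1$.

Suppose that $c$ has a realization with a single state $\zeta$, even allowing $t$ as an additional power series variable. By \eqref{eq:necessity}, $\delta\cG\zeta$ is not a torsion element. So $\delta x_0$ and the $\delta\cG\zeta^{(k)}$ are independent over $K$. This forces $\cG$ to be injective, since the order of vanishing of a nonzero element of its kernel could be lowered by a $K$-linear combination of brackets of the $\hat L_\beta$. Therefore $Dh_2=(Dh_1)^2$. Let $\zeta^{(r)}$ be the highest derivative occurring in $h$. The terms quadratic in $\zeta^{(r+1)}$ give $\partial h_1/\partial\zeta^{(r)}=0$, and the linear terms then give $\partial h_2/\partial\zeta^{(r)}=0$. This is a contradiction.
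\end{example}

\section{Construction of a Realization}
\label{sec:construction}

Fix a local series $c$, and write $t$ for the series $x_0$. Let $R$ be the $K$-algebra generated by $t$ and all $D^k\eta^{-1}c_j$, and let $\LL$ be its fraction field. By \eqref{eq:commutation}, $R$ is stable under $D$ and the shifts, and each element of $\LL$ is annihilated by all but finitely many shifts.

An \emph{arc} is a map
\[
\phi=\eps\,e^{sL_{\beta_1}}\cdots e^{sL_{\beta_k}}:R\to K[[s]].
\]
It is a homomorphism of differential $K$-algebras, where $\partial s=0$, and it reduces to $\eps$ at $s=0$. For each nonzero $f\in R$ there is an arc with $\phi f\neq0$. Indeed, choose test inputs with $\eps(L_{\beta_1}\cdots L_{\beta_k}f)\neq0$ and replace $\beta_i$ by $a_i\beta_i$ with $a_i\in\re$. The coefficient of $s^k$ in $\phi f$ is then a nonzero polynomial in the $a_i$.

\subsection{Generic Coordinates}

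Consider an iterated bracket of operators $L_\beta$ in which one entry is $\sum_k\gamma^{(k)}x_{i,k}^{-1}$, with $\gamma\in\re[\theta]$ variable, and the other entries are fixed. A real linear combination $\gamma\mapsto\Xi[\gamma]$ of such brackets will be called a \emph{column}. The $\Xi[\gamma]$ span an ideal $\g_0$ with $\g=\re x_0^{-1}+\g_0$ and $\g_0t=0$. By locality, for each $f\in\LL$ there is a unique $H(f,\Xi)\in\LL[\partial]$ such that
\[
\Xi[\gamma]f=H(f,\Xi)\gamma
\]
for all $\gamma$. It lies in $R[\partial]$ if $f\in R$.

Let $df$ be the row $(H(f,\Xi))_\Xi$. Then $d$ is a $K$-linear derivation with $dDf=\partial\,df$. A relation $\sum_ja_jdf_j=0$ over $\LL$ means that $\sum_ja_jVf_j=0$ for all $V\in\g_0$. The $\LL$-span $\cN$ of $dR$ is the $\LL[\partial]$-module generated by the $d(\eta^{-1}c_j)$. The first lemma says that the rank at the initial state is also the generic rank.

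\begin{lemma} \label{le:rank}
The module $\cN$ has rank $\rho(c)$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the $K$-span of the residuals of $c$. An $\re$-linear map $\g\to K$ that vanishes on $\g_0$ is annihilated by a nonzero operator of order at most one. Hence the rows $\eps\,de$, $e\in\mathcal O$, have rank $\rho(c)$ over $K[\partial]$. If some rows $\eps\,de_i$ are independent, then the rows $\partial^kde_i$ are independent over $\LL$, as one sees by applying $\eps$ to minors. So the rank of $\cN$ is at least $\rho(c)$.

Now let $n=\rho(c)$ be finite, and let $\FF$ be the skew field of fractions of $K[\partial]$. There is a factorization $\eps H(e,\Xi)=\mathsf a(e)\mathsf b(\Xi)$ for $e\in\mathcal O$, with a row vector $\mathsf a(e)$ and a column vector $\mathsf b(\Xi)$ in $\FF^n$. Given an arc $\phi=\eps U$, expand
\[
Ue=\sum_is^ie_i,\quad U\Xi[\gamma]U^{-1}=\sum_js^j\Xi_j[\gamma],
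\]
where $e_i\in\mathcal O$ and the $\Xi_j$ are columns. Then
\begin{equation} \label{eq:factor}
\phi H(e,\Xi)=\Big(\sum_is^i\mathsf a(e_i)\Big)\Big(\sum_js^j\mathsf b(\Xi_j)\Big).
\end{equation}
If $\cN$ had larger rank, some square submatrix $H_1$ of $(H(e,\Xi))$ of size $n+1$ would be invertible over the skew field of fractions of $\LL[\partial]$. Clearing denominators gives a matrix $S$ over $R[\partial]$ and $0\neq Q\in R[\partial]$ with $SH_1=QI$. For an arc with $\phi Q\neq0$, the matrix $\phi H_1$ is then invertible over $\FF((s))$. This contradicts \eqref{eq:factor}.
\end{proof}

Assume for the rest of this section that $n=\rho(c)<\infty$. If $n=0$, then $c$ involves only the letter $x_0$, and it is realized by a clock state $\tau$ with output $\sum_k(c,x_0^k)\tau^k/k!$. So let $n\geq1$.

The projection onto $n$ suitable columns is injective on $\cN$. Use it to regard $\cN$ as a submodule of $\LL[\partial]^n$, with $dR\subseteq R[\partial]^n$. In particular, $\cN$ is finitely generated and free. Choose $v\in R^n$ so that the $dv_j$ are independent over $\LL[\partial]$. The quotient of $\cN$ by their span is a finitely generated torsion module, and so it has finite dimension $q$ over $\LL$. Choose $\xi\in R^q$ so that the $d\xi_i$ give a basis of this quotient.

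Call the $\xi_i$ and the $v_j^{(k)}=D^kv_j$ the \emph{coordinates}. As $p$ ranges over the coordinates, the $dp$ form an $\LL$-basis of $\cN$. Define derivations of $\LL$ by
\[
df=\sum_p(\partial_pf)\,dp,\quad
\partial_t=x_0^{-1}-\sum_p(x_0^{-1}p)\partial_p,\quad
\partial_\theta=D-\sum_p(Dp)\partial_p.
\]
Each $f$ has only finitely many nonzero $\partial_pf$. Every $V\in\g$ obeys the chain rule
\begin{equation} \label{eq:chain}
V=(Vt)\partial_t+\sum_p(Vp)\partial_p,\quad Vt\in\re.
\end{equation}

\begin{lemma} \label{le:commute}
The derivations $\partial_p$, $\partial_t$, and $\partial_\theta$ commute with one another.
\end{lemma}

\begin{proof}
Let $\cV$ be the set of derivations of $\LL$ that agree on each finite subset with an $\LL$-linear combination of elements of $\g_0$. It contains each $\partial_p$, because the $dp$ are independent as functions on $\g_0$. It is closed under brackets, and also under brackets with $x_0^{-1}$ and $D$. Since $[x_0^{-1},D]=0$, each commutator in question belongs to $\cV$. It annihilates all the coordinates, and thus it vanishes by \eqref{eq:chain}.
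\end{proof}

Put $w=(\xi,v)$ and $G=D\xi$. One should think of $w$ as a state subject to the constraint $\xi'=G$. The linearization of this constraint is the $q\times(q+n)$ matrix
\[
\Lambda=\Big(\partial I-\frac{\partial G}{\partial\xi},\;
-\sum_k\frac{\partial G}{\partial v^{(k)}}\partial^k\Big).
\]
Let $R_r$ be the algebra of those $f\in R$ with $\partial f/\partial v^{(k)}=0$ for $k>r$. The next lemma shows that one denominator suffices for all that follows.

\begin{lemma} \label{le:denominator}
There is a nonzero $b\in R$ such that $\cM=R[1/b]$ has the following properties.
\begin{enumerate}
\item There are $\cM$-linear forms $\lambda_p:\cM[\partial]^n\to\cM$ with $\partial_pf=\lambda_p(df)$ for $f\in\cM$. In particular, $\cM$ is stable under $\partial_p$, $\partial_t$, and $\partial_\theta$.
\item If $b\in R_r$, there is an integer $C_r\geq0$ with $b^{C_r}\partial_pR_r\subseteq R_r$ for all $p$.
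\item There is a matrix $\sR$ over $\cM[\partial]$ with $\Lambda\sR=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Complete the $dp$ to an $\LL$-basis of $\LL[\partial]^n$, and let $\lambda_p$ be the coordinate forms. The matrix $P$ with rows $dv_j$ satisfies $SP=QI$ for some matrix $S$ over $R[\partial]$ and some $0\neq Q\in R[\partial]$. Make the leading coefficient of $Q$ a factor of $b$. By division, each element of $\cM[\partial]^n$ is then $\omega_1SP+\omega_0$, where $\omega_0,\omega_1\in\cM[\partial]^n$ and $\omega_0$ has lower order than $Q$. The first term is an $\cM$-linear combination of the $dv_j^{(k)}$. The second is an $\cM$-linear combination of finitely many fixed vectors, on which only finitely many $\lambda_p$ are nonzero. Including the denominators of these values in $b$ gives (1).

For $f\in R_r$, the row $df\in R[\partial]^n$ has order bounded in terms of $r$, and only finitely many $p$ are relevant. So (1) and Lemma~\ref{le:commute} give (2).

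Finally, consider the surjection $\LL[\partial]^{q+n}\to\cN$ defined by $dw$. The rows of $\Lambda$ lie in its kernel, and they are independent because the first block is monic. They also generate the kernel: modulo these rows, any vector has its first $q$ entries of order zero, and the $dp$ form a basis. Since $\cN$ is free, the kernel is a direct summand. This gives $\sR$ over $\LL[\partial]$. Include its denominators in $b$, which does not affect the arguments for (1) and (2).
\end{proof}

\subsection{Removing the Constraints}

The constraint is relaxed by adjoining new indeterminates. Let
\[
\cJ=\cM[\xi^{(1)},\xi^{(2)},\ldots],\quad
\bD=\partial_\theta+\sum_{k\geq0}w^{(k+1)}\cdot\frac{\partial}{\partial w^{(k)}},\quad
\Phi=\xi^{(1)}-G,
\]
where $w^{(k)}=(\xi^{(k)},v^{(k)})$, and the derivations of Lemma~\ref{le:commute} act on coefficients. Let $f\mapsto\bar f$ be the $\cM$-algebra map $\cJ\to\cM$ with $\xi^{(k)}\mapsto D^k\xi$. It satisfies $\overline{\bD f}=D\bar f$. Its kernel $J_0$ is generated by the $\bD^k\Phi$, since $\bD^k\Phi-\xi^{(k+1)}$ involves only lower derivatives of $\xi$.

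For $P\in\cJ^{q+n}$, put $\ev_P=\sum_k\bD^kP\cdot\partial/\partial w^{(k)}$. A \emph{field on $\cJ$} is a derivation $a\partial_t+\ev_P$ with $a\in\re$. Such a derivation commutes with $\bD$. A \emph{field on $\cM$} is a derivation of $\cM$ that satisfies \eqref{eq:chain} and commutes with $D$. Both kinds of fields form Lie algebras. A field $V$ on $\cJ$ with $V\Phi\in J_0$ preserves $J_0$, and so it induces a field on $\cM$.

Let $\Lambda$ and $\sR$ act on vectors over $\cJ$ with $\bD$ in place of $\partial$. Then
\begin{equation} \label{eq:right-inverse}
\ev_P\Phi=\Lambda P,\quad \Lambda\sR=I+\sQ,
\end{equation}
where the operator $\sQ$ has coefficients in $J_0$. For a positive integer $\kappa$, define
\[
\sigma=b^{-\kappa}\Phi,\quad
L'_\beta=\beta_0\partial_t+\ev_{L_\beta w},\quad
\Psi_\beta=b^\kappa L'_\beta\sigma,\quad
\tilde L_\beta=L'_\beta-\ev_{\sR\Psi_\beta}.
\]
The field $L'_\beta$ induces $L_\beta$ on $\cM$. Hence
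\begin{equation} \label{eq:Psi}
\Psi_\beta=L'_\beta\Phi-\kappa b^{-1}(L'_\beta b)\Phi\in J_0,
\end{equation}
and $\tilde L_\beta$ also induces $L_\beta$. The correction term is chosen so that $\sigma$ is nearly conserved. By locality there is a finite expansion
\begin{equation} \label{eq:Px}
\tilde L_\beta w=\sum_x\beta_xP_x,
\end{equation}
in which each $P_x\in\cJ^{q+n}$ is affine in $\kappa$.

The key result is that the extended system tolerates arbitrary perturbations divisible by $b^{2\kappa}$. They create no poles along an arc.

\begin{theorem} \label{th:extension}
Let $\phi$ be an arc with $\phi b\neq0$, extended to a map $\cM\to K((s))$. For all large $\kappa$, there is a $K$-subalgebra $B\subseteq\cJ$ containing $c$, $b$, and $w$ such that $\phi\bar f\in K[[s]]$ for all $f\in B$, and $B$ is stable under $\bD$, all $\tilde L_\beta$, and all $\ev_{b^{2\kappa}\gamma}$ with $\gamma\in\re[\theta]^{q+n}$.
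\end{theorem}

The proof applies the following lemma twice.

\begin{lemma} \label{le:closure}
Let $S$ be a differential $K$-algebra with a differential $K$-subalgebra $A_0$. Let $\cE$ be a Lie algebra of $K$-linear derivations commuting with the derivation of $S$, and let $\cE_0\subseteq\cE$. Define
\[
A_{j+1}=\{f\in A_0:Wf\in A_j\text{ for all }W\in\cE_0\},\quad A=\bigcap_jA_j.
\]
The $A_j$ form a decreasing sequence of differential subalgebras, and $A$ is stable under $\cE_0$. Suppose that a set $Z\subseteq A$ satisfies
\begin{equation} \label{eq:test}
VZ\subseteq A_0\;\Longrightarrow\;VA\subseteq A_0,\quad V\in\cE.
\end{equation}
Then every $V\in\cE$ with $VZ\subseteq A$ preserves $A$.
\end{lemma}

\begin{proof}
The first assertions follow from Leibniz's rule. It is shown by induction that $VZ\subseteq A_j$ implies $VA\subseteq A_j$ for every $V\in\cE$. The case $j=0$ is \eqref{eq:test}. Let $VZ\subseteq A_{j+1}$, so that $VA\subseteq A_j$. For $W\in\cE_0$ and $z\in Z$, one has $[W,V]z=WVz-VWz\in A_j$. Therefore $[W,V]A\subseteq A_j$. For $f\in A$, it follows that $WVf=[W,V]f+VWf\in A_j$, and so $Vf\in A_{j+1}$.
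\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:extension}]
\emph{Step 1: Directions tangent to the constraint.}
In Lemma~\ref{le:closure}, take $S=\cM$ and $A_0=\phi^{-1}(K[[s]])$. Let $\cE$ consist of the fields on $\cM$, and let $\cE_0$ consist of the $L_\beta$. The resulting algebra $A$ contains $R$ and is stable under $\g$. By extraction, $\phi(df)\in K[[s]][\partial]^n$ for $f\in A$. This module is Noetherian. So there is a finite set $Z\subseteq A$ such that each $f\in A$ satisfies a finite relation
\[
\phi(df)=\sum_{z\in Z}\sum_ka_{z,k}\,\phi(dD^kz),\quad a_{z,k}\in K[[s]].
\]
Applying the forms $\lambda_p$, with scalars extended by $\phi$, gives the same relation with $\partial_p$ in place of $d$. For a field $V$ with $Vt=0$, \eqref{eq:chain} then yields
\[
\phi(Vf)=\sum_{z,k}a_{z,k}\,\partial^k\phi(Vz).
\]
This proves \eqref{eq:test} when $Vt=0$. The general case follows by subtracting a multiple of $x_0^{-1}$. Thus a field on $\cM$ preserves $A$ as soon as it maps $Z$ into $A$. Neither $A$ nor $Z$ depends on $\kappa$.

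\smallskip
\emph{Step 2: Transverse directions.}
For $g\in\cJ^q$, put $Y_g=\ev_{\sR(b^\kappa g)}$. Use the construction of Lemma~\ref{le:closure} again, now with $S=\cJ$, the fields on $\cJ$, and
\[
B_0=\{f\in\cJ:\bar f\in A\},\quad \cE_0=\{Y_\gamma:\gamma\in\re[\theta]^q\}.
\]
Denote the resulting algebras by $B_j$ and $B=B_\infty$.

Let $T_r=R_r[\xi^{(1)},\ldots,\xi^{(r)}]$. Every element of $\cJ$ lies in some $b^{-C}T_r$. Since $b^{-\kappa}\bD b^\kappa=\bD+\kappa b^{-1}(\bD b)$ as operators, there are $r_0$ and $C'$ such that $b\in T_{r_0}$ and
\[
\sR(b^\kappa\gamma)\in b^{\kappa-C'}T_{r_0}
\]
for all $\kappa$ and $\gamma$. The claim is that
\begin{equation} \label{eq:T-in-B}
T_r\subseteq B\quad\text{if }r\geq r_0\text{ and }\kappa\geq C'+r+C_r.
\end{equation}
Certainly $T_r\subseteq B_0$, because its image in $\cM$ lies in $R$. Suppose that $T_r\subseteq B_j$. Then $b\in B_j$, so $\bD(b^eB_j)\subseteq b^{e-1}B_j$ for every integer $e$. For $f\in T_r$, Lemma~\ref{le:denominator}(2) now gives
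\[
Y_\gamma f=\sum_{k\leq r}\bD^k\sR(b^\kappa\gamma)\cdot\frac{\partial f}{\partial w^{(k)}}
\in b^{\kappa-C'-r-C_r}B_j\subseteq B_j.
\]
This proves \eqref{eq:T-in-B} by induction.

Call an element of $\cJ$, or a differential operator over $\cJ$, \emph{fixed} if it does not depend on $\kappa$. Below, $C$ denotes various constants independent of $\kappa$, $j$, $e$, and the test functions. By \eqref{eq:T-in-B}, each of the following holds once $\kappa$ is large enough.
\begin{enumerate}
\item[(a)] A fixed operator maps $b^eB_j$ into $b^{e-C}B_j$ for all integers $e$ and all $j\leq\infty$. This applies in particular to $P\mapsto\ev_Pf$ for fixed $f$.
\item[(b)] A fixed $f$ with $\bar f\in A$ belongs to $B$. Indeed, $f\in B_0$, and (a) gives $Y_\gamma f\in b^{\kappa-C}B\subseteq B$.
\end{enumerate}
These facts will be applied to only finitely many fixed objects, so a single lower bound on $\kappa$ suffices. By (b), $B$ contains $c$, $b$, $w$, and $Z$.

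\smallskip
\emph{Step 3: The scaled constraint.}
Suppose that $\sigma\in B_j$. A fixed element of $J_0$ is the image of $\Phi=b^\kappa\sigma$ under a fixed operator, so it lies in $b^{\kappa-C}B_j$. This applies to the coefficients of $\sQ$. For any $\Psi\in b^{\kappa-C}B$, it follows from \eqref{eq:right-inverse} and (a) that
\begin{equation} \label{eq:error}
\ev_{\sR\Psi}\sigma-b^{-\kappa}\Psi
=b^{-\kappa}\sQ\Psi-\kappa b^{-1}(\ev_{\sR\Psi}b)\,\sigma
\in b^{\kappa-C}B_j\subseteq B_j.
\end{equation}
Taking $\Psi=b^\kappa\gamma$ gives $Y_\gamma\sigma\in B_j$. Since $\bar\sigma=0$, induction shows that $\sigma\in B$. Consequently, \eqref{eq:error} holds with $j=\infty$.

\smallskip
\emph{Step 4: The set $Z'=Z\cup\{\sigma_1,\ldots,\sigma_q\}$ satisfies \eqref{eq:test} for $B$.}
Let $V$ be a field on $\cJ$ with $VZ'\subseteq B_0$, and put $g=\overline{V\sigma}\in A^q$. For $f\in B$, write $Y_gf=\sum_ka_k\cdot\bD^kg$, where the $a_k$ do not depend on $g$. Extraction applied to $Y_\gamma f\in B$ shows that $a_k\in B$. Hence $Y_gB\subseteq B_0$.

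Next, $\overline{V\Phi}=b^\kappa g=\overline{Y_g\Phi}$ by \eqref{eq:right-inverse}. So $V-Y_g$ induces a field on $\cM$. That field maps $Z$ into $A$, and thus it preserves $A$ by Step~1. Therefore $(V-Y_g)B\subseteq B_0$, and $VB\subseteq B_0$ as required.

\smallskip
\emph{Step 5: Stability.}
By Lemma~\ref{le:closure}, it remains to check that the fields in the theorem map $Z'$ into $B$. For $P=b^{2\kappa}\gamma$, this follows from (a) and the identity
\[
\ev_P\sigma=b^{-\kappa}\Lambda P-\kappa b^{-1}(\ev_Pb)\,\sigma.
\]
By \eqref{eq:Psi}, $\Psi_\beta$ is a $K$-linear combination of finitely many fixed vectors over $J_0$. So $\Psi_\beta\in b^{\kappa-C}B$, and \eqref{eq:error} gives $\tilde L_\beta\sigma\in B$. For $z\in Z$, (a) gives $\ev_{\sR\Psi_\beta}z\in B$. Finally, $L'_\beta z=\sum_x\beta_xz_x$ with finitely many fixed $z_x$, and $\bar z_x=x^{-1}z\in A$ by extraction. Thus $L'_\beta z\in B$ by (b).
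\end{proof}

\subsection{Reduction to Finitely Many States}
\label{sec:truncation}

Fix $\phi$, $\kappa$, and $B$ as in Theorem~\ref{th:extension}, and let $\nu$ be the order in $s$ of $s(\phi b)^{2\kappa}$. The states will be a clock $\tau$ and the coefficients of a polynomial
\[
\pi(s)=\sum_{l<\nu}\pi_ls^l
\]
with $q+n$ components, which represents a displacement of the arc $\phi w$. The ideal generated by the $\theta$-derivatives of a clock is stable under $D$ and the $\hat L_\beta$, and it vanishes at the origin. These derivatives can therefore be set to zero when computing \eqref{eq:generating}.

Let $\cB$ be the algebra of power series over $K((s))$ in $\tau$ and finitely many of the $\pi_l^{(k)}$, with its total derivative $D$. Let $\cB_+$ be the subalgebra with coefficients in $K[[s]]$, and let $f\mapsto f_+$ delete the negative powers of $s$. Define the Taylor expansion $\sT:\cJ\to\cB$ by
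\[
\sT f=\sum_\alpha\frac{\phi\big(\overline{\partial^\alpha f}\big)}{\alpha!}
\big(\tau,\pi(s),\pi^{(1)}(s),\ldots\big)^\alpha,
\]
where $\partial^\alpha$ is the corresponding monomial in $\partial_t,\partial/\partial w,\partial/\partial w^{(1)},\ldots$. It is a homomorphism of differential algebras, because it is obtained by exponentiating $\tau\partial_t+\sum_k\pi^{(k)}(s)\cdot\partial/\partial w^{(k)}$, which commutes with the total derivative.

The series $W=s(\sT b^{2\kappa})_+$ has order $\nu$ in $s$ when all other variables vanish. Weierstrass division, applied to the vectors in \eqref{eq:Px}, gives
\begin{equation} \label{eq:division}
(\sT P_x)_+=q_xW+\sum_{l<\nu}g_{x,l}s^l,
\end{equation}
where $q_x\in\cB_+$ and the $g_{x,l}$ are independent of $s$. The proposed realization is
\begin{equation} \label{eq:realization}
\frac{\partial\tau}{\partial t}=1,\quad
\frac{\partial\pi_l}{\partial t}=\sum_xg_{x,l}u_x,\quad
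y=h=(\sT c)_+\big|_{s=0},
\end{equation}
with zero initial state. It has finitely many states and finite order. The next lemma completes the proof of the first assertion of Theorem~\ref{th:main}.

\begin{lemma}
The system \eqref{eq:realization} has generating series $c$.
\end{lemma}

\begin{proof}
The derivations $\hat L_\beta$ of \eqref{eq:realization} act $K((s))$-linearly on $\cB$. They commute with $D$ and with $f\mapsto f_+$. For $f\in\cB$, consider the values
\[
(\hat L_{\beta_1}\cdots\hat L_{\beta_k}f)(0)\in K((s)),\quad 0\leq k\leq j.
\]
Let $\cI_j$ consist of the $f$ for which all these values vanish, and let $\cC_j$ consist of those for which they all lie in $K[[s]]$. Then $\cI_j$ is a differential ideal, and $\cC_j$ is a differential subalgebra containing $\cB_+$ and $\cI_j$. Moreover, $f\in\cC_j$ if and only if $f-f_+\in\cI_j$.

It is shown by induction that $\sT B\subseteq\cC_j$. The case $j=0$ is part of Theorem~\ref{th:extension}. Assume the claim for $j$. By extraction, $P_x\in B$. Hence \eqref{eq:division} gives
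\[
\hat L_\beta\pi(s)\equiv\sT(\tilde L_\beta w)-s\,q_\beta\,\sT b^{2\kappa}\pmod{\cI_j},
\]
where $q_\beta=\sum_x\beta_xq_x$. For $f\in B$, write $\ev_{b^{2\kappa}\gamma}f=\sum_k\gamma^{(k)}\cdot f_k$. Again by extraction, $f_k\in B$. The chain rule and Leibniz's rule now yield
\begin{equation} \label{eq:intertwine}
\hat L_\beta\sT f\equiv\sT\tilde L_\beta f-s\sum_kD^kq_\beta\cdot\sT f_k\pmod{\cI_j}.
\end{equation}
The right side belongs to $\cC_j$. So $\sT f\in\cC_{j+1}$, and the induction is complete.

Put $\cC=\bigcap_j\cC_j$. The space $s\cC$ is stable under every $\hat L_\beta$. It contains the ideal $\bigcap_j\cI_j$, since $s$ is invertible in $\cB$. Thus $h\equiv\sT c$ modulo $s\cC$, and \eqref{eq:intertwine} shows that $\hat L_\beta\sT f\equiv\sT\tilde L_\beta f$ modulo $s\cC$ for all $f\in B$. Iterate this congruence and evaluate at the origin. Because $\tilde L_\beta$ induces $L_\beta$, the result is
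\[
(\hat L_{\beta_1}\cdots\hat L_{\beta_k}h)(0)\equiv
\phi(L_{\beta_1}\cdots L_{\beta_k}c)\pmod{sK[[s]]}.
\]
Setting $s=0$ and comparing with \eqref{eq:generating} gives $\cG h=c$.
\end{proof}

\subsection{Convergence}

Assume now that $c$ is convergent. The second assertion of Theorem~\ref{th:main} is obtained by choosing the arc with more care.

\begin{lemma}
For a suitable arc $\phi$, the system \eqref{eq:realization} is analytic at every point of $\Theta$ outside a discrete set.
\end{lemma}

\begin{proof}
The elements $c$, $b$, and $P_x$ are polynomials in $1/b$, the $\xi^{(k)}$, and the members of a finite set $\Sigma\subseteq R$ that is independent of $\phi$ and $\kappa$. Enlarge $\Sigma$ to contain $b$, and also $D^k\xi$ for each $\xi^{(k)}$ that occurs. Choose $r$ with $\Sigma\subseteq R_r$. Let $p_1,\ldots,p_l$ list $t,\xi,v,\ldots,v^{(r)}$, and add these to $\Sigma$.

Choose iterated brackets $V_1,\ldots,V_l$ of the $L_\beta$ with $\det(V_ip_j)\neq0$. The flow of a bracket need not converge, so group commutators are used instead. If $V_i$ has length $k_i$, there is a finite product of factors $e^{\pm a_iL_\beta}$ of the form
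\[
\Gamma_i(a_i)=1+a_i^{k_i}V_i+O(a_i^{k_i+1}).
\]
Take an arc $\phi_0$, written in a variable $a_0$, that does not annihilate $b\det(V_ip_j)$. Put
\[
\phi_a=\phi_0\Gamma_1(a_1)\cdots\Gamma_l(a_l):R\to K[[a]],\quad
\Delta=\det\Big(\frac{\partial\phi_ap_j}{\partial a_i}\Big)_{1\leq i,j\leq l}.
\]
The lowest term of $\Delta$ in $a_1,\ldots,a_l$ is $\phi_0(\det(V_ip_j))\prod_ik_ia_i^{k_i-1}$. Hence $\Delta\,\phi_ab\neq0$. Choose a real line $a=sa^\ast$ on which this product is nonzero, and let $\phi$ be the restriction of $\phi_a$ to that line. This is an arc with $\phi b\neq0$.

Each $\partial\phi_a/\partial a_i$ is $\phi_a$ composed with an element of $\g[[a]]$. So \eqref{eq:chain} gives
\begin{equation} \label{eq:chart}
\frac{\partial\phi_af}{\partial a_i}=\sum_j\phi_a(\partial_{p_j}f)\,\frac{\partial\phi_ap_j}{\partial a_i}
\end{equation}
for $f\in\Sigma$ and for all of its partial derivatives.

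The growth condition shows that each $\phi_a(L_{\beta_1}\cdots L_{\beta_k}c)$ is holomorphic near $(\theta_0,0)$. Every $f\in\Sigma$ is a polynomial over $K$ in $t$ and the $D$-derivatives of finitely many series $L_{\beta_1}\cdots L_{\beta_k}c$. Thus, for $\theta_0$ outside a discrete set, all $\phi_af$ with $f\in\Sigma$ are holomorphic near $(\theta_0,0)$. After enlarging the discrete set, the restriction of $\Delta\,\phi_ab$ to the line is a power of $s$ times a holomorphic unit. Choose a closed disc $U$ about $\theta_0$ and $\epsilon>0$ so small that these statements hold near all points $(\theta,sa^\ast)$ with $\theta\in U$ and $|s|\leq\epsilon$.

At such a point with $s\neq0$, the map $(a_1,\ldots,a_l)\mapsto(\phi_ap_1,\ldots,\phi_ap_l)$ is a holomorphic chart, with $\theta$ and $a_0$ as parameters. By \eqref{eq:chart}, the functions $\phi(\partial^\alpha f)/\alpha!$ are the Taylor coefficients of $\phi_af$ in this chart. They are holomorphic for $0<|s|\leq\epsilon$. By compactness and Cauchy's estimates, they are bounded by $M^{|\alpha|+1}$ on $U\times\{|s|=\epsilon\}$ for some $M$.

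It follows that, for $f\in\Sigma$, the series $\sT f$ converges uniformly on $U\times\{|s|=\epsilon\}$ when the state variables are small, and its coefficients have no pole in $|s|\leq\epsilon$ other than $s=0$. The same is true of $(\sT b)^{-1}$ and the relevant $\sT\xi^{(k)}$. It is therefore true of $\sT c$, $\sT b^{2\kappa}$, and $\sT P_x$. For each of these series,
\[
(\sT f)_+(s)=\frac{1}{2\pi\mathrm i}\oint_{|s_1|=\epsilon}\frac{(\sT f)(s_1)}{s_1-s}\,ds_1,
\]
which is holomorphic near $(\theta_0,0)$. Finally, when the state variables vanish, $W$ is $s^\nu$ times a holomorphic unit. So the analytic Weierstrass division theorem applies to \eqref{eq:division}, and its remainder agrees with the formal one by uniqueness.
\end{proof}

\section{Applications and Extensions}
\label{sec:applications}

\subsection{Interconnections and Input-Output Equations}

The first consequence concerns interconnections, including the feedback connection left open in \cite{Gray-Pham_24}. The operators act here on formal power series in $t$.

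\begin{corollary}
The operators $F_c$ with $c$ local and $\rho(c)<\infty$ are closed under parallel sum, parallel product, series, and additive feedback connections of compatible dimensions.
\end{corollary}

\begin{proof}
The value of $F_c[u]$ modulo $t^{k+1}$ depends only on $u$ modulo $t^k$. So the feedback equation $y=F_c[u+F_e[y]]$ has a unique solution. In each case, realize the subsystems by Theorem~\ref{th:main} and substitute their output functions as the connection prescribes. The result is an evolution system, whose generating series is local and of finite rank.
\end{proof}

The next theorem is the distributed counterpart of the realizability theorem of Wang and Sontag \cite{Wang-Sontag_92}. The given PDE need not be solvable for its highest time derivative, and it may degenerate at the initial state.

\begin{theorem}
Let $c\in\KX$ be local. Suppose that a nonzero polynomial over $K$ in $t$ and the partial derivatives of $u$ and $y$ vanishes whenever $y=F_c[u]$ and $u\in K[[t]]^m$. If it involves at most $n$ time derivatives of $y$, then $\rho(c)\leq n$. In particular, $c$ has a realization by an evolution system.
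\end{theorem}

\begin{proof}
Adjoin to $R$ indeterminates $u_{i,j,k}$ representing $\partial^{j+k}u_i/\partial t^j\partial\theta^k$, with $Du_{i,j,k}=u_{i,j,k+1}$. By \eqref{eq:calculus}, differentiation in time is represented on $R[u]$ by
\[
D_t=\sum_xu_x\,x^{-1}+\sum_{i,j,k}u_{i,j+1,k}\frac{\partial}{\partial u_{i,j,k}}.
\]
The following observation is used twice. If a $K[u]$-submodule of $R[u]$ is stable under $D_t$ and all $\partial/\partial u_{i,j,k}$, then it contains the coefficients in $R$ of its elements, and hence all residuals of those coefficients.

First, let $S_0$ consist of the $f\in R[u]$ that vanish on every input. This means that $\eps D_t^jf=0$ in $K[u]$ for all $j$. Fix $i$ and $k$, and put $E_j=\partial/\partial u_{i,j,k}$. Then $[E_{j+1},D_t]=E_j$, and this identity defines $E_j$ for negative $j$ as well. For $f\in S_0$, any integer $a$, and all large $l$,
\[
0=E_l\,\eps D_t^{l+a}f=\sum_{j\geq-a}\binom{l+a}{j+a}\eps D_t^{j+a}E_jf.
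\]
The sum is finite, and the binomial coefficients are independent polynomials in $l$. So every term vanishes, and $S_0$ is stable under the $E_j$. By the observation, $S_0=0$. The given equation is therefore an algebraic relation over $K[t,u]$ among the $D^ky_j$, where $y_j=D_t^jc$ and $j\leq n$.

Let $\LL_1$ be the fraction field of $R[u]$. Extend $d$ by $du_{i,j,k}=0$, and let $\cN_1=\LL_1\otimes_\LL\cN$. Applying $d$ to a relation of least degree gives $\sum_{j\leq n_1}Q_jdy_j=0$, where $n_1\leq n$, $Q_j\in\LL_1[\partial]$, and $Q_{n_1}\neq0$. Let $\cW\subseteq\cN_1$ consist of the elements that are torsion modulo the submodule generated by the $dy_j$ with $j<n_1$. Then $\cW$ has rank at most $n_1$, and it contains $dy_0,\ldots,dy_{n_1}$.

Let $V$ be $D_t$ or one of the derivations $E_j^\gamma=\sum_k\gamma^{(k)}\partial/\partial u_{i,j,k}$. It commutes with $D$, and its bracket with an element of $\g_0$ agrees on finite sets with an $\LL_1$-linear combination of elements of $\g_0$. Hence
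\[
a\,df\mapsto(Va)\,df+a\,dVf
\]
is well defined on $\cN_1$ and commutes with $\partial$. By Leibniz's rule, this map preserves $\cW$ if it sends each $dy_j$ with $j<n_1$ into $\cW$. That is the case for $D_t$, and for $E_j^\gamma$ when $j\geq n_1$. Since $[E_{j+1}^\gamma,D_t]=E_j^\gamma$, all the $E_j^\gamma$ preserve $\cW$. By extraction, the observation applies to $\{f\in R[u]:df\in\cW\}$, which contains $c$. Thus $\cN\subseteq\cW$, and Lemma~\ref{le:rank} gives $\rho(c)\leq n$.
\end{proof}

\subsection{Several Parameters}

Let $\Theta\subseteq\re^{\rm d}$ be open and connected. The definitions of locality, rank, and realization carry over with multiindices in place of $k$. Operator rings over fields remain Noetherian domains with skew fields of fractions, so the proofs of Lemmas~\ref{le:rank} and~\ref{le:commute} still apply. However, $\cN$ need not be projective, and the right inverse $\sR$ is no longer available. The rank condition then characterizes realizability up to a limit.

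\begin{theorem}
For any number of parameters, a local series $c$ has finite differential Lie rank if and only if $c=c(0)$ for some series $c(s)$ with coefficients in $K[[s]]$ that has a realization over the field $K((s))$.
\end{theorem}

\begin{proof}
Suppose that $c(s)$ has a realization with $N$ states. By \eqref{eq:necessity}, any $N+1$ of the $\delta(\eta^{-1}c_j(s))$ satisfy a nontrivial relation. Scale it by a power of $s$ so that its coefficients lie in $K[[s]]$ and do not all vanish at $s=0$. Setting $s=0$ gives $\rho(c)\leq N$.

Conversely, let $\rho(c)$ be finite. Then $\cN$ embeds in a free module of finite rank, so it is generated by $de$ for some $e\in R^N$. Include $t$ and $c$ among the components of $e$, and choose the coordinates among the $D^\alpha e_i$. Let $p_1,\ldots,p_l$ list $t$ and the finitely many coordinates on which the $x^{-1}e$ depend. Choose $V_i\in\g$ with $b=\det(V_ip_j)\neq0$, and an arc with $\phi b\neq0$. By Cramer's rule and Lemma~\ref{le:commute}, the elements of $R[1/b]$ that depend only on the $p_j$ form an algebra stable under the $\partial_{p_j}$. For $f$ in this algebra, let
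\[
\sT f=\sum_\alpha\phi(\partial^\alpha f)\frac{\zeta^\alpha}{\alpha!},
\]
where $\zeta_j$ is the jet variable $z_i^{(\alpha)}$ corresponding to $p_j=D^\alpha e_i$.

The map $\cG_\phi f=\sum_\eta\phi(\eta^{-1}f)\eta$ is a differential homomorphism that commutes with the shifts. Let $\chi$ be the differential homomorphism that substitutes $\cG_\phi e-\phi e$ for $z$. Both $f\mapsto\chi\sT f$ and $f\mapsto\cG_\phi f$ have constant term $\phi f$ and solve the recursion
\[
x^{-1}\Omega(f)=\sum_j\Omega(\partial_{p_j}f)\,\cG_\phi(x^{-1}p_j).
\]
So they coincide. For the system with $g_x=\sT(x^{-1}e)$, it follows that $\chi\hat L_\beta=L_\beta\chi$, and hence $\chi=\cG$. Take as output those components of $z+\phi e$ that correspond to $c$. The generating series is then $c(s)=\cG_\phi c$, which has the required properties.
\end{proof}

Locality passes from $c(s)$ to $c(0)$. For one parameter, Theorem~\ref{th:main} therefore shows that every such limit is itself realizable, even when the coefficients of the approximating systems have poles at $s=0$.

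\section{Conclusions}

A Chen--Fliess series with one parameter was shown to have a formal realization by a finite system of evolution PDEs exactly when it is local and has finite differential Lie rank. For convergent series, the realization is analytic outside a discrete set of parameter values. The rank is a lower bound on the number of states, but it is not always attained. Local series that satisfy a polynomial input-output PDE were shown to be realizable. For several parameters, only realizability up to a formal limit was established. It remains open whether that limit can be removed, and whether a convergent realizable series always has a realization of Cauchy--Kovalevskaya type.

\end{document}
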